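# Federated LQR over Noisy and Lossy Uplinks without a Communication Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a fleet of linear systems that learns one LQR gain from rollouts and reports to a server in scalar packets, which may be lost or corrupted. The existing guarantee for this problem, due to Rostami, Talebi, and Kia, requires a large fleet and many packets per round, and it ends at an error floor set by the channel. We propose ZoomFedLQR, in which agents transmit centered gradients on a shrinking scale. With high probability, all of its gains stabilize the fleet, the average cost never increases, and the residual error contains no channel term. This holds over an unbounded horizon, for every fleet size, noise level, and dropout probability below one, and with as little as one amplitude-limited scalar per agent and round. The number of packets needed to reduce the channel-induced error to $\gamma$ falls from order $1/\gamma$ to order $\log(1/\gamma)$, up to an iterated logarithm. For sufficiently similar agents and increasingly accurate gradient estimates, the cost converges to its exact minimum. A lower bound for arbitrary interactive protocols shows that, on a class of well-conditioned fleets limited by their uplink, the rate is optimal up to a constant and a logarithmic confidence factor.

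## I. Introduction

A fleet of $M$ similar plants can share the experiments needed to learn a linear quadratic regulator (LQR). Each agent estimates a policy gradient from its own rollouts, and a server combines the estimates into a common gain with $d$ entries. The gain runs on the plants during learning, so an error on the uplink can destabilize them.

Rostami, Talebi, and Kia [1] analyzed this problem with packet dropout and additive noise. Their algorithm, ResiFedLQR, sends random scalar projections of the gradient estimates. Their main theorem gives stability and linear convergence to a neighborhood of the optimum, whose radius grows with the channel noise. The theorem applies to large fleets that deliver more than $64d\log(6dT/\delta)$ scalars per round, where $T$ is the horizon and $\delta$ the confidence parameter. Moderate fleets and power-constrained uplinks are left open in [1].

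We treat both cases and remove the channel from the residual error. Three questions organize the paper. *(RQ1) Can every fleet learn safely over every such channel, even with limited transmit amplitude? (RQ2) Must the channel limit the final accuracy? (RQ3) What is the best possible rate, and when do more agents improve it?*

*Related Work:* Gradient domination for LQR was proved in [2], and FedLQR [3] extended policy gradient to heterogeneous fleets up to a heterogeneity bias. For sufficiently similar systems, Fujinami et al. [4] and Lee and Matni [5] removed that bias, using exact gradients and ideal communication. Scalar messages over exact links appear in [6], [7]. Ye, Mitra, and Gupta [8] retain linear convergence for one agent on a noiseless bit pipe of sufficient rate; see [9] for distributed optimization. For noiseless links, Alistarh and Korhonen [10] proved a lower bound of order $Md\log(1/\gamma)$ bits at high accuracy $\gamma$, which is the counterpart of the last of our three regimes. Sublinear rates for convex learning over noisy channels are studied in [11], [12].

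Several of our tools are borrowed. Magnifying a residual with the help of feedback goes back to [13]. Our offsets are control variates as in DIANA [14] and SCAFFOLD [15], and we update their error radius as in [8]. Testing the gradient norm before stepping is used in [16]. The unbiased one-bit message is a Gaussian version of the hemisphere mechanism in [17]. The lower bound combines the product structure of interactive transcripts, as used in [18], with the entropy power inequality, as used for the Gaussian CEO problem in [19].

*Contributions:*

- We prove stability, monotone descent, and convergence without the conditions on fleet size, redundancy, and initial gap in [1, Th. 1]. The residual error does not depend on the channel (Theorem 1).
- We express the rate through the capacity of one link, at every signal-to-noise ratio. For large fleets of similar agents, the conditioning and the communication cost enter additively.
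- We prove a matching lower bound on LQR instances (Theorem 2). It shows that the $M$-fold communication speedup necessarily ends at an accuracy determined by heterogeneity.

*Outline:* Section II states the model. Sections III and IV give the messages and the algorithm. Section V contains the guarantees and the lower bound, and Section VI concludes. Proofs follow the references.

*Notation:* We write $[M]=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. Gains are treated as vectors of length $d=n_un_x$. Logarithms are natural unless a base is shown. A variable $w$ has variance proxy $\sigma^2$ if $\mathbb E e^{xw}\le e^{x^2\sigma^2/2}$ for all real $x$.

## II. Problem Formulation and Objective

Agent $n\in[M]$ has unknown dynamics and applies a common gain:
$$
x^{(n)}_{k+1}=A^{(n)}x^{(n)}_k+B^{(n)}u^{(n)}_k,\qquad u^{(n)}_k=-Kx^{(n)}_k. \tag{1}
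$$
The individual and fleet costs are
$$
J^{(n)}(K)=\mathbb E\sum_{k\ge0}\big(x_k^{(n)\top}Qx_k^{(n)}+u_k^{(n)\top}Ru_k^{(n)}\big),\qquad J_{\rm avg}=\frac1M\sum_{n}J^{(n)}. \tag{2}
$$
Let $\epsilon_1$ and $\epsilon_2$ bound the spectral distances of $A^{(n)}$ and $B^{(n)}$ from a nominal pair. Let $\mathcal S$ be the set of gains that stabilize all agents, and put $F(K)=J_{\rm avg}(K)-\min_{\mathcal S}J_{\rm avg}$.

**Assumption 1 (Costs and initialization).** The matrices $Q$, $R$, and $\Sigma_0=\mathbb E[x_0x_0^\top]$ are common to all agents and positive definite. A gain $K_0\in\mathcal S$ is given. □

The set $\mathcal S_c=\{K\in\mathcal S:J_{\rm avg}(K)\le J_{\rm avg}(K_0)\}$ is compact, and the costs are smooth on the open set $\mathcal S$ [1, Lemmas 1–2]. Fix $r_c>0$ such that the closed $r_c$-neighborhood of $\mathcal S_c$ lies in $\mathcal S$. Let $L_c$ bound $\|\nabla^2J_{\rm avg}\|_2$ on that neighborhood. Write $g=\nabla J_{\rm avg}$ and $\Delta_n=\nabla J^{(n)}-g$. By compactness, there are $G>0$ and $\zeta,H\ge0$ such that, on $\mathcal S_c$ and for all $n$,
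$$
\|g\|\le G,\qquad \|\Delta_n\|\le\zeta,\qquad \|\nabla^2J^{(n)}-\nabla^2J_{\rm avg}\|_2\le H. \tag{3}
$$

**Assumption 2 (Gradient oracle).** There is a best available accuracy $\varepsilon\ge0$ with the following property. If the $j$th oracle call is made at $K\in\mathcal S_c$ with a positive accuracy $\varepsilon'\ge\varepsilon$, the agents obtain estimates satisfying $\max_n\|\tilde g_n-\nabla J^{(n)}(K)\|\le\varepsilon'$, except with conditional probability $\delta^{\rm ZO}_j$. □

This is the oracle property used in [1]. Zeroth-order rollout estimators provide it for any positive accuracy and failure probability, for example under bounded initial states [3, Lemma 4]. A fixed rollout budget gives $\varepsilon>0$ and $\delta^{\rm ZO}_j=\delta_{\rm ZO}$, as in [1]. A growing budget gives $\varepsilon=0$ and summable $\delta^{\rm ZO}_j$.

**Assumption 3 (Uplink).** In each round, an agent may send $N\ge1$ packets, each holding one real number $x$ with $|x|\le\sqrt P$. A packet arrives with probability $q=1-p_{\rm drop}>0$ and is then read as $x+w$. The noises have a common unknown law with mean zero and variance proxy $\sigma_{\rm ch}^2>0$. Losses and noises are mutually independent and independent of all other randomness. The downlink is reliable. □

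Define
$$
\mathrm{snr}=P/\sigma_{\rm ch}^2,\qquad C_{\rm ch}=\tfrac q2\log(1+\mathrm{snr}). \tag{4}
$$
For Gaussian noise, $C_{\rm ch}$ is the capacity per packet at average power $P$.

**Remark 1 (Relation to the channel of [1]).** The amplitude limit is an added restriction, with $P>0$ arbitrary. Without it, scaling the payload would remove the noise. A common noise law is used only when $\mathrm{snr}\ge256$. If the laws differ across packets, Theorem 1 holds with $\mathrm{snr}$ replaced by $\min\{\mathrm{snr},1\}$ throughout. □

We now recall the guarantee to be improved. Let $\mu_c$ be the smallest of the agents' gradient domination constants. Let $2\sqrt{b_{\rm het}}$ bound all pairwise gradient differences on $\mathcal S_c$. Put $q_{\rm act}=1-p_{\rm drop}^N$ and $\theta^2=d\log(6dT/\delta)/(Mq_{\rm act}qN)$. Theorem 1 of [1] gives stability and linear convergence to the level
$$
\bar F_{\rm Resi}=\frac1{\mu_c}\Big[b_{\rm het}+\frac{3\bar b^2}{(1-8\theta)^2}\Big],\quad\text{where}\quad \bar b\ge\varepsilon+8\theta\big(\sigma_{\rm ch}+2\sqrt{b_{\rm het}}\big). \tag{5}
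$$
It requires $\theta<1/8$ and $\bar F_{\rm Resi}\le F(K_0)$. Its bound on the failure probability is $\delta+T(e^{-Mq_{\rm act}/8}+Me^{-qN/8}+\delta_{\rm ZO})$.

Our objective is to remove both conditions, both exponential failure terms, and every channel term in (5), using as few packets as possible.

## III. Scalar Message Construction

### A. Signs of Random Projections

Suppose an agent holds $z\in\mathbb R^d$, and both ends know a radius $s\ge\|z\|$. Each packet carries $n_b$ bits, where $n_b=1$ if $\mathrm{snr}<256$ and $n_b=\lfloor\log_4(\mathrm{snr}/16)\rfloor$ otherwise.

For each packet, a shared seed supplies directions $v_1,\dots,v_{n_b}\sim\mathcal N(0,I_d)$ and uniform signs $\psi_1,\dots,\psi_{n_b}$. As in [1], seeded draws are modeled as independent. The agent draws conditionally independent bits $\phi_i\in\{\pm1\}$ with
$$
\mathbb E[\phi_i\mid v_i]=\frac{\|z\|}{s}\operatorname{sign}(v_i^\top z),\qquad\text{so that}\qquad \mathbb E[\phi_iv_i]=\sqrt{\frac2\pi}\,\frac zs. \tag{6}
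$$
The second identity holds because the component of $v_i$ orthogonal to $z$ is independent of $v_i^\top z$.

### B. Modulation and Decoding

If $n_b=1$, the agent sends $\sqrt P\phi_1$. The server divides the received value by $\sqrt P$ to obtain $\hat\phi_1$.

If $n_b\ge2$, the $2^{n_b}$ sign words label equally spaced points from $-\sqrt P$ to $\sqrt P$. The agent sends the point labeled $(\psi_i\phi_i)_i$. The server takes the label of the nearest point and multiplies its $i$th entry by $\psi_i$ to obtain $\hat\phi_i$.

From $N^{\rm rec}$ received packets, indexed by $k$, the server computes
$$
\hat z=\frac{s\sqrt{\pi/2}}{N^{\rm rec}n_b}\sum_k\sum_{i=1}^{n_b}\hat\phi_{k,i}v_{k,i}, \tag{7}
$$
with $\hat z=0$ if nothing arrives. Applied to one agent's packets, (7) estimates that agent's vector. Applied to all packets, it estimates the fleet mean.

The number of packets needed for constant relative accuracy will be of order
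$$
D(\lambda)=\frac{d+\lambda}{C_{\rm ch}}+\frac\lambda q. \tag{8}
$$
For $\delta\in(0,1)$, we put $\lambda_j=\log(12Mj^2/\delta)$ and $D_j=D(\lambda_j)$.

## IV. ZoomFedLQR: Federated LQR on a Shrinking Scale

The error of (7) is proportional to $s$, so we want $s$ to shrink. Heterogeneous agents have nonzero gradients even at the fleet optimum, and rescaling alone therefore fails. We subtract offsets $h_n$ that sum to zero, which shortens the individual vectors without changing their mean.

The server keeps the offsets and two radii $a,\omega$, and aims to maintain
$$
K\in\mathcal S_c,\quad \|g(K)\|\le a\le G,\quad \max_n\|\Delta_n(K)-h_n\|\le\omega\le\zeta,\quad \sum_nh_n=0. \tag{9}
$$
Learning the offsets requires decoding every agent separately, so it gains nothing from the fleet size. We postpone it until $\omega>4\sqrt m\,a$, where $m\in[1,M]$ is a design parameter.

---

**Algorithm 1: ZoomFedLQR**

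**Input:** $K_0$, stepsize $\eta$, parameter $m$, confidence $\delta$, and bounds $G,\zeta,H$. Let $C_1=5000^2$.

**Initialize:** $K=K_0$, $a=G$, $\omega=\zeta$, and $h_n=0$ for all $n$.

**For** blocks $j=1,2,\dots$, **while** $5a/12\ge\varepsilon$:

1. Set $s=2a+\omega$. If $\omega>4\sqrt m\,a$, this is a *calibration block* and $\ell=\lceil C_1D_j\rceil$. Otherwise it is a *descent block* and $\ell=\lceil C_1D_js^2/(Ma^2)\rceil$.
2. The server sends $K,a,\omega,h_n$ and a fresh seed to agent $n$.
3. Each agent calls the oracle once at $K$ with accuracy $5a/12$. It projects $z_n=\tilde g_n-h_n$ onto the ball of radius $s$ and sends $\ell$ packets as in Section III. This takes $\lceil\ell/N\rceil$ rounds.
4. In a calibration block, the server decodes each agent's $\hat z_n$ by (7). It sets $h_n\leftarrow h_n+\hat z_n-\frac1M\sum_{n'}\hat z_{n'}$ and $\omega\leftarrow\omega/2$.
5. In a descent block, the server decodes all packets together into $\hat g$ by (7).
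   - If $\|\hat g\|<a/2$, it *rejects* and sets $a\leftarrow15a/16$.
   - Otherwise it *accepts* and sets, in this order,
   $$K\leftarrow K-\frac{\eta a}{16}\frac{\hat g}{\|\hat g\|},\qquad \omega\leftarrow\omega+\frac{H\eta a}{16},\qquad a\leftarrow\min\Big\{G,\frac{16a}{15}\Big\}.$$
   If now $\omega>\zeta$, it resets $\omega\leftarrow\zeta$ and all $h_n\leftarrow0$.

If the loop ends, the last gain is kept.

---

We write $K_t$ for the gain after $t$ *rounds* and $F_t=F(K_t)$. All rounds spent inside a block are counted.

**Remark 2 (Downlink).** Sending individual offsets can be avoided. In a calibration block, let each agent first round $z_n$ to a fixed maximal $(s/32)$-separated subset of the ball. Lemma 2 below bounds the decoding error by $s/100+s/500<s/64$, so the server recovers the rounded point exactly. The agent then knows $\hat z_n$, and only the mean of these points must be broadcast, in place of the unchanged gain. Our proof covers this variant, but the rounding may take time exponential in $d$. □

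## V. Stability and Convergence Analysis

Sections V-A to V-C prove the main theorem (RQ1 and RQ2). Section V-D interprets it, and Section V-E establishes optimality (RQ3).

### A. Properties of the Costs

Call a pair $\mu>0$, $\beta\ge0$ *admissible* if
$$
\tfrac12\|g(K)\|^2\ge\mu F(K)-\beta\qquad\text{for all }K\in\mathcal S_c. \tag{10}
$$

**Lemma 1 (Admissible pairs).** *Let Assumption 1 hold.*

*(a) The pair $(\mu_c,b_{\rm het})$ is admissible.*

*(b) There is $\bar\epsilon>0$, depending only on $(A^{(1)},B^{(1)},Q,R,\Sigma_0,K_0)$, such that $\epsilon_1+\epsilon_2\le\bar\epsilon$ makes $(\mu_c/2,0)$ admissible and permits $H\le\mu_c/2$ in (3).*

Part (a) is [1, Lemma 3]. Exact gradient domination for similar systems is due to [4], [5]. Appendix A proves the form (b), whose threshold does not depend on $M$.

### B. Reconstruction Error

**Lemma 2 (Decoding a mean).** *Let Assumption 3 hold. Suppose $M'$ agents hold fixed vectors of norm at most $s$ with mean $\bar z$, and each sends $\ell$ packets. If $\lambda>0$ and $M'\ell\ge8D(\lambda)$, then with probability at least $1-6e^{-\lambda}$,*
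$$
\|\hat z-\bar z\|\le50\,s\sqrt{\frac{D(\lambda)}{M'\ell}}+\frac{\|\bar z\|}{500}. \tag{11}
$$

Only the total number of packets matters, so individual agents may lose all of theirs. Both terms scale with the transmitted vectors.

### C. Descent, Stability, and Convergence

Call block $j$ *good* if the oracle meets the requested accuracy and every use of (7) in that block satisfies (11) with $\lambda=\lambda_j$.

**Lemma 3 (One block).** *Let $0<\eta\le\min\{1/L_c,r_c/G\}$. If (9) holds at the start of a good block, it holds at the end. If the block accepts, the new gain $K^+$ satisfies*
$$
F(K^+)\le F(K)-\eta a^2/512, \tag{12}
$$
*where $a$ is the radius at the start of the block.*

For an admissible pair and an absolute constant $C$, define
$$
\begin{aligned}
&\bar F=\frac{\beta+3\varepsilon^2}{\mu},\qquad \kappa=\frac1{\eta\mu},\qquad \kappa_m=1+\frac{\kappa m}{M}+\frac{H}{\mu\sqrt m},\\
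&\tau_1(t)=C\kappa\Big(1+\frac{D_t}{MN}\Big),\qquad \tau_2(t)=C\kappa_m\Big(1+\frac{D_t}{N}\Big).
\end{aligned} \tag{13}
$$
For a target $\gamma>0$, also define
$$
\Lambda_1=\log\Big(1+\frac{G^2}{\mu\gamma}\Big),\qquad \Lambda_2=\log\Big(1+\frac{\zeta^2}{m\mu\gamma}\Big). \tag{14}
$$

**Theorem 1 (Stability and convergence without a communication floor).** *There is an absolute constant $C$ for which the following holds. Let Assumptions 1–3 hold with any $M,N\ge1$. Let $(\mu,\beta)$ be admissible, $m\in[1,M]$, $T\in\mathbb N\cup\{\infty\}$, and*
$$
0<\eta\le\min\{1/L_c,\ 1/\mu,\ r_c/G\}.
$$
*With probability at least $1-\delta-\sum_{j\le T}\delta_j^{\rm ZO}$, Algorithm 1 satisfies the following for all integers $1\le t\le T$.*

*(i) (Stability) $K_t\in\mathcal S_c$ and $F_t\le F_{t-1}$.*

*(ii) (Convergence)*
$$
F_t\le\bar F+\frac{G^2/\mu}{e^{t/\tau_1(t)}-1}+\frac{\zeta^2/(m\mu)}{e^{t/\tau_2(t)}-1}. \tag{15}
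$$

*(iii) (Complexity) For every $\gamma>0$, we have $F_t\le\bar F+\gamma$ whenever $t\ge\tau_1(t)\Lambda_1+\tau_2(t)\Lambda_2$. Within the horizon, each agent makes at most $C(\kappa\Lambda_1+\kappa_m\Lambda_2)$ oracle calls while the gap exceeds $\bar F+\gamma$.*

*(iv) (Stationarity) If $T=\infty$ and $\varepsilon=0$, then $\nabla J_{\rm avg}(K_t)\to0$, whatever the heterogeneity.*

### D. Discussion of the Guarantees

Every stepsize allowed by [1, Th. 1] is allowed here. Table I compares the two theorems for the same fleet and oracle, using the pair $(\mu_c,b_{\rm het})$.

**Table I.** Comparison of the guarantees.

| | [1, Th. 1] | Theorem 1 |
|---|---|---|
| Fleet size | $Mq_{\rm act}\gtrsim\log(T/\delta)$ | any |
| Packets per round | $\theta<1/8$ and $qN\gtrsim\log(MT/\delta)$ | any |
| Initial gap | at least $\bar F_{\rm Resi}$ | any |
| Transmit amplitude | unconstrained | any positive limit |
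| Horizon | finite | finite or infinite |
| Residual gap | (5) | $(b_{\rm het}+3\varepsilon^2)/\mu_c$ |

*a) Residual error:* Our residual is the value that (5) would take with $\theta=0$ and $\bar b=\varepsilon$. Under Lemma 1(b) it becomes $6\varepsilon^2/\mu_c$, and $F_t\to0$ when $\varepsilon=0$. A change of algorithm is needed for this. With Gaussian noise and a fixed stepsize, each update of ResiFedLQR contains fresh Gaussian noise whose variance is bounded below, so its gains cannot converge.

*b) Rate and traffic:* On a finite horizon, we may replace $\tau_i(t)$ by $\tau_i(T)$, and (15) then decays geometrically. On an infinite horizon, the time constants grow only as $\log t$. To make the channel's contribution to (5) at most $\gamma$, the packet count of every single round must grow as $1/\gamma$. By (iii), our total packet count grows as $\log(1/\gamma)\log\log(1/\gamma)$. The bound on oracle calls does not involve the channel.

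*c) Choice of $m$:* The choice $m=M$ delays calibration the longest. If $M\ge\kappa$ and $H\le\mu$, the choice $m=M/\kappa$ gives $\kappa_m\le3$. Both time constants are then $O(\kappa+D_t/N)$, the sum of the time constant of exact gradient descent and the time to send one vector.

*d) Limitations:* The algorithm needs the bounds (3) and the channel parameters. Its absolute constants are large and have not been optimized. For a configuration that [1] already certifies, the bound in [1] can therefore be numerically smaller during the transient. We report no experiments.

### E. Comparison with Arbitrary Protocols

Let $n_x\ge2n_u$ and $0\le\zeta\le1/3$. Let $\mathfrak F(\zeta)$ consist of the fleets with identity $Q,R,\Sigma_0$, initial gain $K_0=0$, and
$$
A^{(n)}=\begin{bmatrix}0&0\\ \Theta_n&0\end{bmatrix},\quad B^{(n)}=\begin{bmatrix}0\\ I_{n_u}\end{bmatrix},\quad \|\Theta_n\|\le\frac1{16},\quad \|\Theta_n-\Theta_{n'}\|\le\frac\zeta3. \tag{16}
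$$

A *protocol* sends its $MNT$ packets in a fixed order, with $NT$ packets per agent. Each payload may be any function, bounded by $\sqrt P$, of the sender's exact model, its private randomness, shared randomness, and all earlier channel outputs. The final gain is a function of the outputs and the shared randomness. This definition allows unlimited rollouts, computation, and downlink traffic.

**Theorem 2 (Optimal number of rounds).** *There are absolute constants $C',c'>0$ with the following property. Let the noise be $\mathcal N(0,\sigma_{\rm ch}^2)$, let $0<\gamma\le e^{-28}$, and put*
$$
\Phi=\frac1M\log\frac1\gamma+\log\Big(1+\frac{\zeta^2}{M\gamma}\Big). \tag{17}
$$

*(a) Let $\varepsilon=0$, $G=1/4$, $H=2$, $\eta=1/5$, and $m=M$. On every fleet in $\mathfrak F(\zeta)$, Algorithm 1 achieves $F_T\le\gamma$, with the probability in Theorem 1, whenever*
$$T\ge C'\big(\log(1/\gamma)+D_T\Phi/N\big).$$

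*(b) Any protocol that achieves $F_T\le\gamma$ with probability at least $1/2$ on every fleet in $\mathfrak F(\zeta)$ has*
$$T\ge c'\,\frac{d\,\Phi}{NC_{\rm ch}}.$$

When the uplink is the bottleneck, in the sense that $MNC_{\rm ch}\le d$, the first term in (a) is absorbed by the second. The two bounds then differ by an absolute constant times
$$
\frac{D_TC_{\rm ch}}d=1+\frac{\lambda_T}{d}\Big(1+\tfrac12\log(1+\mathrm{snr})\Big).
$$
This factor is bounded once $d\gtrsim\lambda_T\log(2+\mathrm{snr})$.

Formula (17) describes three regimes.

1. For $\gamma\ge\zeta^2$, convergence is geometric and uses the combined capacity of all $M$ links.
2. For $\zeta^2/M\le\gamma\le\zeta^2$, an additional time of order $d\zeta^2/(MNC_{\rm ch}\gamma)$ is needed to average over the agents' differences.
3. For $\gamma\le\zeta^2/M$, convergence is geometric again, at the capacity of a single link.

*Answers to the research questions.* *RQ1.* Every fleet with a common stabilizing initial gain can learn safely, with high probability, over every channel in Assumption 3. *RQ2.* The channel affects the speed of learning but not the residual error. *RQ3.* On the class (16), the optimal packet count per agent is governed by $d\Phi/C_{\rm ch}$, and the $M$-fold speedup lasts down to accuracy $\zeta^2/M$.

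## VI. Conclusion

The fleet-size requirement, the redundancy threshold, and the channel-dependent floor of ResiFedLQR can all be removed, even under an amplitude limit. It suffices to rescale the messages and to center them once heterogeneity dominates the gradient. The resulting dependence on capacity, fleet size, heterogeneity, and accuracy is optimal in the sense of Theorem 2. Practical constants, adaptation to unknown $\zeta$ and $H$, and the best dependence on conditioning for small fleets remain open.

## References

[1] M. Rostami, S. Talebi, and S. S. Kia, "Resilient federated LQR over noisy and lossy uplinks via scalar communication," arXiv:2611.23913, 2026.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[3] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

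[4] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[5] J. Lee and N. Matni, "Globally convergent federated LQR for heterogeneous dynamics," arXiv:2612.31165, 2026.

[6] M. Rostami, S. Talebi, and S. S. Kia, "Scalar federated learning for linear quadratic regulator," arXiv:2604.05088, 2026.

[7] M. Rostami, S. Talebi, and S. S. Kia, "Personalized rollout allocation for federated LQR policy optimization under heterogeneous process noise," arXiv:2611.00712, 2026.

[8] L. Ye, A. Mitra, and V. Gupta, "Model-free learning for the linear quadratic regulator over rate-limited channels," arXiv:2401.01258, 2024.

[9] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

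[11] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[12] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[13] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[14] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[15] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[16] S. Salgia et al., "A communication-efficient adaptive algorithm for federated learning under cumulative regret," arXiv:2301.08869, 2023.

[17] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

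[18] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[19] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[21] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

## Appendix

### A. Proof of Lemma 1

Let $K_\star^{(n)}$, $J_\star^{(n)}$, and $\Sigma_\star^{(n)}$ be the optimal gain, cost, and accumulated state covariance of agent $n$. Put
$$
\nu_0=\sigma_{\min}(\Sigma_0)\sigma_{\min}(R),\qquad \mu_n=2\nu_0\sigma_{\min}(\Sigma_0)/\|\Sigma_\star^{(n)}\|_2.
$$
Then $\mu_c=\min_n\mu_n\le2\nu_0$. For every $K$ stabilizing agent $n$, gradient domination and the cost-difference identity [2], [1, Lemma 1] give
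$$
\tfrac12\|\nabla J^{(n)}(K)\|^2\ge\mu_n\big(J^{(n)}(K)-J^{(n)}_\star\big),\qquad J^{(n)}(K)-J^{(n)}_\star\ge\nu_0\|K-K_\star^{(n)}\|^2. \tag{18}
$$
Average the first inequality and use $\sum_n\Delta_n=0$ to get
$$
\mu_cF\le\frac12\|g\|^2+\frac1{2M}\sum_n\|\Delta_n\|^2. \tag{19}
$$
The last term equals $\frac1{4M^2}\sum_{n,n'}\|\nabla J^{(n)}-\nabla J^{(n')}\|^2$, which is at most $b_{\rm het}$. This proves (a).

For (b), write $J(K;\vartheta)$ for the cost of the model $\vartheta=(A,B)$, and let $\vartheta_n$ be the model of agent $n$. This function is smooth on the open set $\mathcal O$ of stable pairs $(K,\vartheta)$. Put $c_1=2J^{(1)}(K_0)$ and
$$
\mathcal Z=\{(K,\vartheta)\in\mathcal O:\|\vartheta-\vartheta_1\|\le1,\ J(K;\vartheta)\le c_1\}.
$$
On $\mathcal Z$, the solution of $W=Q+K^\top RK+(A-BK)^\top W(A-BK)$ satisfies $\operatorname{tr}(W\Sigma_0)\le c_1$. This bounds $W$ and $K$. Any limit point solves the same equation with $W\succeq0$, which implies stability because $Q\succ0$. Hence $\mathcal Z$ is compact, and $\nabla_KJ$ and $\nabla_K^2J$ are uniformly continuous on a neighborhood of it.

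For small $\bar\epsilon$, every $J^{(n)}(K_0)$ is at most $c_1$. Each $K\in\mathcal S_c$ then has $(K,\vartheta_n)\in\mathcal Z$ for at least one $n$. The smallest valid $\zeta$ and $H$ therefore tend to zero with $\bar\epsilon$, uniformly over fleets of all sizes. Also, $\|\Sigma_\star^{(n)}\|_2\le c_1/\sigma_{\min}(Q)$ bounds $\mu_c$ away from zero. Thus $H\le\mu_c/2$ for small $\bar\epsilon$.

By (18), $\nabla^2J^{(1)}(K_\star^{(1)})\succeq2\nu_0I$. Hence there is a fixed ball $\mathcal B$, with center $K_\star^{(1)}$ and radius $\varrho>0$, on which all costs are finite and $\nu_0$-strongly convex when $\bar\epsilon$ is small. Decrease $\bar\epsilon$ until $4\zeta^2<2\mu_1\nu_0\varrho^2$.

On $\mathcal S_c\setminus\mathcal B$, (18) gives $\|\nabla J^{(1)}\|>2\zeta$, so $\|g\|>\zeta$. By (19), $\mu_cF\le\|g\|^2$ there. Since $g\ne0$ on this set, the fleet minimizer lies in $\mathcal B$. On $\mathcal B$, strong convexity then gives $\frac12\|g\|^2\ge\nu_0F\ge\frac{\mu_c}2F$. ∎

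### B. Concentration Inequalities

We use three standard facts.

**(F1)** Let $Y_k$ be independent centered vectors with $\|Y_k\|\le U$ and $\sum_k\mathbb E\|Y_k\|^2\le V$. Then $\|\sum_kY_k\|\le\sqrt{2V\lambda}+2U\lambda/3$ with probability at least $1-2e^{-\lambda}$. This is the Bernstein form of [20, Th. 3.4].

**(F2)** Let $Z\in\mathbb R^d$ be such that $x^\top Z$ has variance proxy $\varsigma^2$ for every unit vector $x$. Then $\|Z\|\le4\varsigma\sqrt{d+\lambda}$ with probability at least $1-e^{-\lambda}$. Indeed, a union bound over a $\frac12$-net of size at most $5^d$ gives $\|Z\|\le2\varsigma\sqrt{2(d\log5+\lambda)}$.

**(F3)** If $w$ has variance proxy $\varsigma^2$, then $\mathbb Ee^{w^2/(4\varsigma^2)}\le\sqrt2$. Indeed, for an independent standard normal $X$, the left side equals $\mathbb Ee^{Xw/(\sqrt2\varsigma)}\le\mathbb Ee^{X^2/4}$.

### C. Proof of Lemma 2

Rescale so that $s=1$. Index the $I=M'\ell$ transmitted packets by $k$. Let $z_k$ be the sender's vector and $\chi_k$ the delivery indicator. Since $qI\ge8\lambda$, the Chernoff bound gives
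$$
N^{\rm rec}\ge qI/2\ge4\lambda \tag{20}
$$
except with probability $e^{-\lambda}$.

*Decomposition.* Write $\hat\phi_{k,i}=\iota_{k,i}\phi_{k,i}+w'_k$. If $n_b=1$, then $\iota_{k,1}=1$ and $w'_k=w_k/\sqrt P$. If $n_b\ge2$, then $w'_k=0$ and $\iota_{k,i}\in\{\pm1\}$ records whether the bit was decoded correctly.

In the second case, the signs $\psi_i$ make the transmitted word uniform and independent of $(\phi,v)$. In both cases, therefore, $(\chi,\iota,w')$ is independent of $(\phi,v)$. Moreover, $\bar\iota_k=n_b^{-1}\sum_i\iota_{k,i}$ is independent of $\chi_k$ and has a mean $\iota^\circ$ that does not depend on $k$.

For $n_b\ge2$, a word error requires $|w_k|\ge\sqrt P\,2^{-n_b}$. This has probability at most $2\exp(-\mathrm{snr}/(2\cdot4^{n_b}))\le2e^{-8}$. Hence $0\le1-\iota^\circ\le4e^{-8}<1/500$ in both cases.

We have $\hat z-\iota^\circ\bar z=E_1+E_2+E_3$, where
$$
\begin{aligned}
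E_1&=\frac1{N^{\rm rec}}\sum_k\chi_k(\bar\iota_kz_k-\iota^\circ\bar z),\\
E_2&=\frac{\sqrt{\pi/2}}{N^{\rm rec}n_b}\sum_{k,i}\chi_k\iota_{k,i}\big(\phi_{k,i}v_{k,i}-\sqrt{2/\pi}\,z_k\big),\\
E_3&=\frac{\sqrt{\pi/2}}{N^{\rm rec}}\sum_k\chi_kw'_kv_{k,1}.
\end{aligned}
$$

*Step 1 (dropout and bit errors).* The summands in $E_1$ are independent and have norm at most $2\chi_k$. Their means sum to $q\iota^\circ\sum_k(z_k-\bar z)=0$. Center them and apply (F1) with $U=4$ and $V=4qI$. Outside an event of probability $2e^{-\lambda}$, their sum has norm at most $4\sqrt{qI\lambda}$. Together with (20), this gives
$$\|E_1\|\le8\sqrt{\lambda/(qI)}.$$

*Step 2 (projections).* Fix a unit vector $x$ and put $X=\phi_{k,i}\,x^\top v_{k,i}$. For an independent uniform sign $\psi$, the variable $\psi X$ is standard normal. Symmetrization gives $\mathbb Ee^{y(X-\mathbb EX)}\le\mathbb Ee^{2y\psi X}=e^{2y^2}$ for real $y$.

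By (6), conditionally on $(\chi,\iota)$, the variable $x^\top E_2$ thus has variance proxy $2\pi/(N^{\rm rec}n_b)$. By (F2) and (20), outside a further event of probability $e^{-\lambda}$,
$$\|E_2\|\le15\sqrt{(d+\lambda)/(qIn_b)}.$$

*Step 3 (additive noise).* Condition on $\chi$ satisfying (20). By (F3) and Markov's inequality, except with probability $e^{-\lambda}$,
$$
\sum_k\chi_k(w_k')^2\le\frac4{\mathrm{snr}}\big(N^{\rm rec}\log\sqrt2+\lambda\big)\le\frac{3N^{\rm rec}}{\mathrm{snr}}.
$$
Given such $(\chi,w')$, the vector $E_3$ is a centered isotropic Gaussian with coordinate variance at most $3\pi/(qI\,\mathrm{snr})$. By (F2), except with probability $e^{-\lambda}$,
$$\|E_3\|\le13\sqrt{(d+\lambda)/(qI\,\mathrm{snr})}.$$

*Step 4 (combination).* The definition of $n_b$ gives $\log(1+\mathrm{snr})\le6n_b$, so $C_{\rm ch}\le3qn_b$. Also $C_{\rm ch}\le q\,\mathrm{snr}/2$. The three bounds therefore sum to at most
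$$
\big(8+15\sqrt3+13/\sqrt2\big)\sqrt{D(\lambda)/I}\le50\sqrt{D(\lambda)/I}.
$$
The failure probabilities sum to $6e^{-\lambda}$. Adding $(1-\iota^\circ)\|\bar z\|$ gives (11). ∎

### D. Proof of Lemma 3

Let $e_n=\tilde g_n-\nabla J^{(n)}(K)$, so that $\|e_n\|\le5a/12$. Since $z_n=g+(\Delta_n-h_n)+e_n$, (9) gives $\|z_n\|\le s$, and the projection has no effect. Since the offsets sum to zero, $\|\bar z-g\|\le5a/12$ and $\|\bar z\|\le2a$.

*Calibration.* Here $a<\omega/4$ and $s<3\omega/2$. By (11), the error $f_n=\hat z_n-z_n$ satisfies $\|f_n\|\le s/100+s/500\le s/32$. The bound $s/32$ also holds for the variant in Remark 2. Thus
$$\|e_n+f_n\|\le\tfrac5{48}\omega+\tfrac3{64}\omega\le\omega/4.$$
The new offsets sum to zero and equal
$$
h_n^+=\Delta_n+(e_n+f_n)-\frac1M\sum_{n'}(e_{n'}+f_{n'}).
$$
Hence $\|h_n^+-\Delta_n\|\le\omega/2$.

*Descent.* By (11) and the choice of $\ell$,
$$
\|\hat g-g\|\le\frac{5a}{12}+\frac a{100}+\frac{2a}{500}\le\frac{7a}{16}.
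$$
If the block rejects, then $\|g\|\le a/2+7a/16=15a/16$, as required.

If the block accepts, the unit vector $y=\hat g/\|\hat g\|$ satisfies $g^\top y\ge\|\hat g\|-7a/16\ge a/16$. For $0\le x\le\eta a/16$, the point $K-xy$ lies within $r_c$ of $K$. Therefore
$$
F(K-xy)\le F(K)-\frac{xa}{16}+\frac{L_cx^2}2\le F(K)-\frac{xa}{32}.
$$
This proves (12) and places the whole segment in $\mathcal S_c$.

Consequently, $\|g(K^+)\|\le\min\{G,17a/16\}\le\min\{G,16a/15\}$. By (3), each $\Delta_n$ changes by at most $H\eta a/16$ along the segment. A reset preserves (9) because $\|\Delta_n(K^+)\|\le\zeta$. ∎

### E. Proof of Theorem 1

*Step 1 (good event).* The initial state satisfies (9). Suppose blocks $1,\dots,j-1$ are good, so that (9) holds at the start of block $j$. If the oracle is accurate, then $\|z_n\|\le s$, and both block lengths meet the hypothesis of Lemma 2. There are at most $M$ decodings. Block $j$ therefore fails to be good with conditional probability at most
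$$\delta_j^{\rm ZO}+6Me^{-\lambda_j}=\delta_j^{\rm ZO}+\delta/(2j^2).$$
With the stated probability, all blocks $j\le T$ are good, and we work on that event. At most $t$ blocks begin in the first $t$ rounds, so Lemma 3 proves (i).

*Step 2 (levels).* The radius $a$ takes values $a_i=G(15/16)^i$, $i\ge0$. We call $i$ the level. Fix $\gamma>0$ and consider blocks $1,\dots,j^*$, where $j^*\le T$ is finite and each of these blocks begins with $F>\bar F+\gamma$. Steps 2–5 concern only these blocks.

Put $E=F-\beta/\mu$. By (9) and (10), each block begins with
$$
\gamma<E\le a^2/(2\mu). \tag{21}
$$
Only levels with $a_i^2>2\mu\gamma$ can therefore occur. For $x\ge0$, summing over these levels gives
$$
\sum_i\min\{1,x/a_i^2\}\le17\log\big(1+x/(\mu\gamma)\big). \tag{22}
$$
To verify (22), put $y_i=x/a_i^2$, also for $i=-1$. Then
$$
\log(1+y_i)-\log(1+y_{i-1})\ge\frac{y_i-y_{i-1}}{1+y_i}=\frac{31}{256}\,\frac{y_i}{1+y_i}\ge\frac1{17}\min\{1,y_i\},
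$$
and the left side telescopes.

Taking $x=G^2$ shows that there are at most $17\Lambda_1$ levels. Taking $x=\zeta^2/m$ shows that the weights $p_i=\min\{1,\zeta^2/(ma_i^2)\}$ sum to at most $17\Lambda_2$.

*Step 3 (descent blocks).* By (12), (21), and monotonicity of $E$, at most $256\kappa+1$ blocks accept at level $i$. Between two rejections at level $i$, some block must accept at level $i+1$. Hence at most $256\kappa+2$ blocks reject at level $i$. Since $\kappa\ge1$, each level has at most $515\kappa$ descent blocks.

In a descent block at level $i$, we have $\omega^2\le\min\{\zeta^2,16ma_i^2\}\le16ma_i^2p_i$. Since $s^2\le8a_i^2+2\omega^2$, its duration in rounds is at most
$$
1+\frac{C_1D_{j^*}}{MN}(8+32mp_i). \tag{23}
$$

*Step 4 (calibration blocks).* We first bound the distance traveled by the gain. Consider an accepted step of length $x=\eta a/16$ before block $j^*$. By (12) and (21), it decreases $E$ by at least $xa/32\ge x\sqrt{2\mu E}/32$. It therefore decreases $\sqrt E$ by at least $x\sqrt{2\mu}/64$. Summing and using (21), the path from the start of any level-$i$ block to the start of block $j^*$ has length at most $32a_i/\mu$. The increases of $\omega$ over this period total at most $32Ha_i/\mu$.

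A level $i\ge1$ is first reached by a rejection at level $i-1$, and at that moment $\omega\le\frac{64}{15}\sqrt m\,a_i$. The same bound holds for $i=0$ at the first descent block. Every later calibration at level $i$ reduces $\omega$ by more than $2\sqrt m\,a_i$. Since $\omega$ stays nonnegative, the number of these calibrations is at most
$$
3+\frac{16H}{\mu\sqrt m}.
$$
A calibration at level $i$ requires $\zeta>4\sqrt m\,a_i$, and hence $p_i=1$. By Step 2, at most $17\Lambda_2$ levels contain one.

It remains to count the $k_0$ calibrations that precede the first descent block. If $k_0\ge1$, then $2^{1-k_0}\zeta>4\sqrt m\,G$. Since $G^2>2\mu\gamma$, this gives $4^{k_0}<\zeta^2/(m\mu\gamma)$, so $k_0\le\Lambda_2$.

In total there are at most $\big(52+272H/(\mu\sqrt m)\big)\Lambda_2$ calibrations. Each lasts at most $1+C_1D_{j^*}/N$ rounds.

*Step 5 (totals).* Steps 3 and 4 give $j^*\le C(\kappa\Lambda_1+\kappa_m\Lambda_2)$ for a large absolute constant $C$. This is the bound on oracle calls. By (22) and (23), the total duration of the blocks is at most
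$$
8755\,\kappa\Big[\Big(1+\frac{8C_1D_{j^*}}{MN}\Big)\Lambda_1+\frac{32C_1mD_{j^*}}{MN}\Lambda_2\Big]+\Big(52+\frac{272H}{\mu\sqrt m}\Big)\Big(1+\frac{C_1D_{j^*}}N\Big)\Lambda_2.
$$
After increasing $C$, this is at most $\frac13\big(\tau_1(j^*)\Lambda_1+\tau_2(j^*)\Lambda_2\big)$.

*Step 6 (conclusion).* If the loop ends, then $\|g\|\le a<12\varepsilon/5$. By (10), $F\le(\beta+2.88\varepsilon^2)/\mu\le\bar F$ from then on.

Now suppose $F_t>\bar F+\gamma$. The loop has not ended, so the first $t$ rounds are covered by $j^*\le t$ blocks. By (i), each begins with $F>\bar F+\gamma$. Step 5 gives
$$
t\le\tfrac13\big(\tau_1(t)\Lambda_1+\tau_2(t)\Lambda_2\big). \tag{24}
$$
This proves (iii).

For (ii), let $\gamma$ be the sum of the last two terms in (15). Then $\Lambda_1\le t/\tau_1(t)$ and $\Lambda_2\le t/\tau_2(t)$. If (15) failed, (24) would give $t\le2t/3$.

For (iv), (12) permits only finitely many acceptances at each level. As in Step 3, each level then has finitely many descent blocks. Every run of calibrations is finite, since each calibration halves $\omega$. Hence $a\to0$, and (9) gives $g(K_t)\to0$. ∎

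### F. Proof of Theorem 2

*Step 1 (the costs).* Write $K=[X\ \ Y]$ with $Y$ square, and put $Z_n=[X-\Theta_n\ \ Y]$. For $k\ge0$, the state at time $k+1$ has upper block zero and lower block $-(-Y)^kZ_nx_0$. Hence
$$
J^{(n)}(K)=n_x+\|K\|^2+\|Z_n\|^2+\Psi(Z_n),\qquad \Psi(Z)=2\sum_{k\ge1}\|Y^kZ\|^2,
$$
where $Y$ denotes the right block of $Z$.

The function $\Psi$ is nonnegative and vanishes when $Y=0$. With $\bar\Theta=\frac1M\sum_n\Theta_n$, the fleet minimizer is therefore $K^\star=[\bar\Theta/2\ \ 0]$, and
$$
F(K)\ge2\|K-K^\star\|^2, \tag{25}
$$
with equality at $K=0$. It follows that $\|K-K^\star\|\le1/32$ and $\|K\|\le1/16$ on $\mathcal S_c$.

*Step 2 (proof of (a)).* The function $\|Y^kZ\|^2$ is the diagonal of a multilinear form of degree $2k+2$ and norm at most one. For $\|Z\|\le3/16$,
$$
\|\nabla^2\Psi(Z)\|_2\le2\sum_{k\ge1}(2k+2)(2k+1)(3/16)^{2k}<1.
$$
Thus $3I\preceq\nabla^2J^{(n)}\preceq5I$ on the ball $\|K\|\le1/8$, which lies in $\mathcal S$. On that ball, $\nabla J^{(n)}$ is also $3$-Lipschitz in $\Theta_n$.

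We may therefore take $r_c=1/16$, $L_c=5$, $(\mu,\beta)=(3,0)$, $G=1/4$, $H=2$, and the given $\zeta$. Both $\kappa$ and $\kappa_M$ are bounded by absolute constants. Also $\Lambda_1\le\log(1/\gamma)$ and $\Lambda_2\le\log(1+\zeta^2/(M\gamma))\le\log(1/\gamma)$. Theorem 1(iii) gives (a).

*Step 3 (a prior on fleets).* Let $d'=n_u(n_x-n_u)\ge d/2$. Split the agents into $k\in[M]$ nonempty groups of sizes $M_i\le2M/k$. Draw independent $\xi_1,\dots,\xi_k$ uniformly from $[-1,1]^{d'}$. Give every agent in group $i$ the matrix $\Theta_n=z\xi_i/\sqrt{d'}$, where $z>0$.

The fleet lies in $\mathfrak F(\zeta)$ if $z\le\zeta/6$, and also if $k=1$ and $z\le1/16$. In either case we will prove
$$
U:=\frac{NTC_{\rm ch}}{d'}\ge\frac{k}{8M}\Big(\log\frac{z^2}{k\gamma}-8\Big). \tag{26}
$$

*Step 4 (information about one group).* Let $V_i$ consist of $\xi_i$ and the private randomness of group $i$. Let $\Pi_l$ consist of the shared randomness and the first $l$ channel outputs, including delivery indicators. Let $\Pi$ be the complete transcript.

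Given the shared randomness, the likelihood of the outputs has one factor per packet. Each factor depends on $(V_1,\dots,V_k)$ only through the sender's group. The $V_i$ are therefore independent conditionally on every $\Pi_l$.

It follows that a packet from outside group $i$ carries no conditional information about $V_i$. A packet from group $i$ carries at most $C_{\rm ch}$. Indeed, it is delivered independently with probability $q$, and its received value has conditional variance at most $P+\sigma_{\rm ch}^2$. The conditional entropy of that value thus exceeds the entropy of the Gaussian noise by at most $\frac12\log(1+\mathrm{snr})$.

Writing $\mathsf h$ for differential entropy, the chain rule gives
$$
\mathsf h(\xi_i\mid\Pi)\ge d'\log2-M_iNTC_{\rm ch}\ge d'\log2-\frac{2M}kd'U. \tag{27}
$$

*Step 5 (information about the mean).* Let $\nu^2=\sum_i(M_i/M)^2\ge1/k$. Put $c_i=M_i/(M\nu)$ and $S=\sum_ic_i\xi_i$. Then
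$$\sum_ic_i^2=1,\qquad \mathbb E\|S\|^2=d'/3,\qquad \bar\Theta=z\nu S/\sqrt{d'}.$$

Lieb's form of the entropy power inequality [21] states that $\mathsf h(\sum_ic_iX_i)\ge\sum_ic_i^2\mathsf h(X_i)$ for independent bounded random vectors with finite entropies, whenever $\sum_ic_i^2=1$. Given $\Pi$, the $\xi_i$ are independent and bounded. Their entropies are almost surely finite by (27). Applying the inequality conditionally and averaging gives
$$
\mathsf h(S\mid\Pi)\ge d'\log2-\frac{2M}kd'U. \tag{28}
$$

Put $\varrho^2=2k\gamma/z^2$. We may assume $\varrho\le1$, since (26) is otherwise trivial. Let $X_T$ be the left block of $K_T$, and put $\hat S=2\sqrt{d'}X_T/(z\nu)$. By (25), the event $F_T\le\gamma$ implies $\|S-\hat S\|^2\le d'\varrho^2$. This event has probability at least $1/2$.

Let $f_\Pi$ be the density of the equal mixture of $\mathcal N(\hat S,\varrho^2I)$ and $\mathcal N(0,I)$. Bound $f_\Pi(S)$ below by half its first component on this event, and by half its second component otherwise. Gibbs' inequality gives
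$$
\begin{aligned}
\mathsf h(S\mid\Pi)&\le\mathbb E[-\log f_\Pi(S)]\\
&\le\log2+\frac{d'}2\log(2\pi)+\frac{d'}2+\frac{d'}6+\frac{d'}4\log\varrho^2\\
&\le d'\log2+1.6\,d'+\frac{d'}4\log\varrho^2.
\end{aligned}
$$
Combining this with (28), and using $6.4+\log2<8$, proves (26).

*Step 6 (choice of groups).* First take $k=1$ and $z=1/16$. Since $\log(1/\gamma)\ge28$, (26) gives
$$
U\ge\frac{\log(1/\gamma)-14}{8M}\ge\frac{\log(1/\gamma)}{16M}. \tag{29}
$$

Next put $y=\zeta^2/(36e^9\gamma)$. We claim that $U\ge\frac1{16}\log(1+y/M)$. For $y<1$, this follows from (29). For $y\ge1$, take $z=\zeta/6$ and $k=\min\{M,\lfloor y\rfloor\}$, so that (26) reads
$$U\ge\frac{k}{8M}\big(1+\log(y/k)\big).$$
If $y<M$, the right side is at least $y/(16M)$. If $y\ge M$, it is at least $\frac18\log(1+y/M)$. The claim follows in both cases.

By concavity, $\log(1+y/M)\ge(36e^9)^{-1}\log(1+\zeta^2/(M\gamma))$. Averaging the resulting bound with (29), and using $d'\ge d/2$, proves (b). ∎
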